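\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\td}{\tilde\Delta}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\First}{\mathrm{First}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Logarithmic Envy in Explore and Exploit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system that learns from its early users serves its late users better, and over time this creates envy. In the model of Ben-Porat, Gafni and Markovetzki, the system can respond by nudging well-off users to arrive early. They state an envy bound of $O(N/(\delta\td))$ for $N$ users, nudge strength $\delta$ and late-arrival advantage $\td$, and conjecture that the dependence on $N$ is at most logarithmic. We prove the bound $(4\ln N+2.2)/(\delta\td)$, and show that it is optimal up to an absolute constant whenever $\delta\le 1/2$ or $\td\le 1/8$. It holds for algorithms that carry no information between rounds, under a monotonicity property shared by the Mallows, Plackett--Luce and Thurstone--Mosteller arrival models. We also extend it to algorithms that learn across rounds. If either condition is simply dropped, even the earlier linear bound fails. In particular, a pairwise nudge alone guarantees bounded envy if and only if $\delta>1-2/N$. Finally, for uniform arrival, we determine the expected envy of every anonymous algorithm up to an absolute constant, closing a gap of $\sqrt{\ln N}$.
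\end{abstract}

\section{Introduction}
In a multi-armed bandit, somebody has to pay for exploration. When the pulls are made on behalf of different people, those who try an unknown option supply information that others use for free. If the same people return day after day, these transfers accumulate, and otherwise identical users end up with very different total rewards.

Ben-Porat et al.~\cite{BGM} study this effect in a model where $N$ agents visit the system once per round and the reward of each arm is fixed within a round. They measure \emph{envy}, the largest difference between two agents' cumulative rewards. Their work leaves two quantitative questions:
\begin{enumerate}
\item \emph{Nudged arrival}: If the system can bias the arrival order, their Theorem~4 bounds the envy independently of the horizon, but linearly in $N$. They conjecture that the true dependence on $N$ is logarithmic, or perhaps absent. Which is it?
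\item \emph{Uniform arrival}: If the order is uniformly random, their upper and lower bounds differ by a factor of $\sqrt{\ln N}$. Which one has the right order?
\end{enumerate}
Both questions concern the size of the user population, which is very large in the motivating applications. We answer both.

\subsection{Our Contribution}
Our main result concerns nudged arrival, where the richer of any two agents arrives earlier with probability at least $(1+\delta)/2$. The bound stated in \cite[Theorem~4]{BGM} for the envy $\env^T$ after $T$ rounds is
\begin{equation}\label{eq:old}
\E[\env^T]\le (N-1)\Big(2+\frac{128}{15\delta\td}\Big),
\end{equation}
where $\td$ measures the advantage of a later session over an earlier one. Section~\ref{sec:nudge} proves
\begin{equation}\label{eq:new}
\E[\env^T]\le\frac{4\ln N+2.2}{\delta\td},
\end{equation}
which is smaller for every $N\ge2$, together with an exponential tail bound. We give lower bounds that match \eqref{eq:new} in all three parameters whenever $\delta\le1/2$ or $\td\le1/8$. The logarithm is needed even if the agents follow the nudge perfectly. For the three ranking models worked out in \cite{BGM}, we further replace $1/\delta$ by $O(1+1/(\delta N))$.

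Inequality~\eqref{eq:new} uses two hypotheses that are not in \cite{BGM}, and we show that \eqref{eq:old} is false if either is omitted. The first is qualitative: earlier sessions host stochastically richer agents. All three ranking models have this property. Without it there is a sharp threshold. Envy stays bounded if $\delta>1-2/N$, can grow like $\sqrt T$ at equality, and can grow like $T$ below it. The second is that the algorithm carries no information between rounds, which costs no welfare when the reward distributions are known. For algorithms that do learn, and that favor late arrivals after every history, we prove a bound with $\ln(NT)$ in place of $\ln N$. The $\ln T$ term is unavoidable in general, and disappears if the last session keeps a fixed expected advantage over the first.

For uniform arrival, Section~\ref{sec:uni} gives a formula for the expected envy of any anonymous algorithm, accurate up to absolute constants. Let $V$ be the total variance of the reward discrepancy between two agents. For algorithms without memory, the formula yields $\Theta(\sqrt{V\ln N})$ as soon as $V\ge\ln N$. The lower bound of \cite[Theorem~2]{BGM} is $\Omega(\sqrt V)$, under the condition $V\ge\sqrt T$.

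\subsection{Related Work}
On the economic side, the closest work is \cite{BGM}, from which we take the model, the nudging protocol and the conjecture. We know of no later improvement of its bounds. Benade et al.~\cite{Ben} minimize envy when items arrive online and agents value them differently. Caragiannis and Narang~\cite{CN} and Adams and Segal-Halevi~\cite{AS} study the fairness of repeated assignments. In these three works a planner chooses the allocation, whereas here the system can only bias a random permutation.

On the technical side, the closest literature is balanced allocations. Peres, Talwar and Wieder~\cite{PTW} use a two-sided exponential potential to analyze the $(1+\beta)$-choice process, whose gap with $N$ bins has order $\ln(N)/\beta$. Los and Sauerwald refine this method~\cite{LS1} and apply it to batches of balls~\cite{LS2}. We borrow three ideas from this line of work: an exponential potential, a drift condition on prefix sums, and a lower bound that isolates the uniformly random steps. The setting is different, however. One of our rounds updates all $N$ coordinates by correlated amounts, a bias toward one agent may help or hurt her depending on the realized rewards, and the bias is specified only for pairs. Our analysis handles this by splitting a round into cuts between consecutive sessions, and by turning pairwise bias into drift across every cut.

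Finally, our lower bound for uniform arrival combines negative association~\cite{JP} with a classical iteration of tail bounds in the style of Hoffmann-J{\o}rgensen. Hitczenko and Montgomery-Smith~\cite{HM} give related two-sided estimates for a single sum of independent variables.

\section{Model}\label{sec:model}
We follow \cite{BGM}. There are $N\ge2$ agents and $T$ rounds, and each round has $N$ sessions.

\paragraph{Arrival order} In round $t$ the agents arrive according to a permutation $\eta_t$, with agent $\eta_t(q)$ in session $q$. The rule that draws $\eta_t$ at the start of the round is the \emph{arrival function}.

\paragraph{Arms} Arm $a_k$ has a reward $X_k^t\in[0,1]$ in round $t$. These rewards are independent across arms and rounds, and their distributions may depend on $t$. Every pull of $a_k$ in round $t$ returns the same value $X_k^t$.

\paragraph{Algorithms} The algorithm pulls one arm per session, and the arriving agent collects the reward. Algorithms are \emph{anonymous}: they see past pulls and rewards but no identities. An algorithm is \emph{memory-free} if its decisions in round $t$ depend only on $t$, the reward distributions, fresh random bits and the observations of round $t$. Since rounds are independent, a memory-free algorithm can maximize welfare when the distributions are known.

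\paragraph{Rewards and envy} Let $r_i^t$ be the reward of agent $i$ in round $t$, and $r_{(q)}^t$ the reward of session $q$. Put $R_i^t=\sum_{\tau\le t}r_i^\tau$. The envy after round $t$ is
\[
\env^t=\max_iR_i^t-\min_iR_i^t .
\]

\paragraph{Further notation} Let $\mathcal F_t$ record everything that happens in rounds $1,\dots,t$, and write $\E_t$ and $\Pr_t$ for conditioning on $\mathcal F_{t-1}$. By anonymity, $\eta_t$ and $(r_{(q)}^t)_q$ are independent given $\mathcal F_{t-1}$. For a memory-free algorithm, $(r_{(q)}^t)_q$ is also independent of $\mathcal F_{t-1}$. We write $x_+=\max\{x,0\}$.

\subsection{Example}
We return to the following instance several times.
\begin{example}\label{ex:run}
Arm $a_1$ is $\mathrm{Bernoulli}(1/2)$ and arm $a_2$ always pays $1/2$. The algorithm pulls $a_1$ in the first session and the better of the two arms in all other sessions. It is memory-free and maximizes welfare. The first agent expects $1/2$, and all others receive a common reward with mean $3/4$.
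\end{example}

\section{Uniform Arrival}\label{sec:uni}
Here the orders $\eta_t$ are independent and uniform. By anonymity, they are independent of the table of session rewards $\mathbf r=(r_{(q)}^t)_{q,t}$. We show that the envy is governed by the following function $B$ of that table:
\[
\Lambda(\theta)=\sum_{t=1}^T\ln\Big(\frac1{N^2}\sum_{q,w}e^{\theta(r_{(q)}^t-r_{(w)}^t)}\Big),
\qquad
B=\inf_{\theta>0}\frac{2\ln N+\Lambda(\theta)}{\theta}.
\]
In the next two proofs we condition on $\mathbf r$ and set $S_i^t=R_i^t-\frac1N\sum_jR_j^t$. The vector $S^t$ is then a sum of independent mean-zero vectors, each a uniform permutation of a fixed vector. With $M(\theta)=\E[e^{\theta S_1^T}]\ge1$, we have $\Lambda(\theta)=\ln M(\theta)+\ln M(-\theta)$.

\subsection{Upper Bound}
The upper bound is a standard Chernoff argument.
\begin{theorem}\label{thm:uniup}
For every algorithm, $\E[\max_{t\le T}\env^t\mid\mathbf r]\le3B$.
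\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:uniup}]
Integrating the tail shows that for $A\ge1$ and $\theta>0$,
\begin{equation}\label{eq:tail}
\Pr(Y\ge x)\le Ae^{-\theta x}\ \text{ for all }x\ge0
\quad\Longrightarrow\quad \E[Y]\le(1+\ln A)/\theta .
\end{equation}
By Doob's inequality and a union bound, this applies to $\max_{i,t}S_i^t$ with $A=NM(\theta)$, and to $\max_{i,t}(-S_i^t)$ with $A=NM(-\theta)$. Adding the two bounds gives $\E[\max_t\env^t]\le(2+2\ln N+\Lambda(\theta))/\theta$. The theorem follows because $2\le4\ln N$.
\end{proof}

\subsection{Lower Bound}
The same quantity is a lower bound, with no non-degeneracy assumption and already for the envy in the last round.
\begin{theorem}\label{thm:unilow}
For every algorithm, $\E[\env^T\mid\mathbf r]\ge B/308$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:unilow}]
Let $\mu=\E[\env^T]$. For a set $J$ of rounds, let $S^J$ be the sum of the increments of $S$ over $J$. Then $S^J=\E[S^T\mid(\eta_t)_{t\in J}]$. The range of a vector is a convex function, and the coordinates of $S^J$ sum to zero, so Jensen's inequality gives
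\begin{equation}\label{eq:sub}
\E\big[\max_i|S_i^J|\big]\le\mu .
\end{equation}
When $J$ is a single round this maximum is deterministic, so every increment of $S_1$ is at most $\mu$ in absolute value. If $\mu=0$ then $B=0$, so assume $\mu>0$.

We use the following facts from \cite{JP}. A uniform permutation of a fixed vector is negatively associated. Negative association is preserved by unions of independent families and by increasing functions of disjoint subfamilies. For negatively associated $Y_i$, we have $\Pr(\forall i:Y_i\le x)\le\prod_i\Pr(Y_i\le x)$. Hence, with $p=\Pr(S_1^J>7\mu)$, Markov's inequality and \eqref{eq:sub} give
\[
\tfrac67\le\Pr\big(\max_iS_i^J\le7\mu\big)\le(1-p)^N\le e^{-Np}.
\]
Thus $p\le1/(6N)$. The same holds for $-S^J$, so $\Pr(|S_1^J|>7\mu)\le1/(3N)$.

Etemadi's inequality~\cite{Ete} says that partial sums $Z_k$ of independent variables satisfy $\Pr(\max_k|Z_k|>3x)\le3\max_k\Pr(|Z_k|>x)$. Therefore, for every $s$,
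\[
\Pr\big(\max_{t\ge s}|S_1^t-S_1^s|>21\mu\big)\le1/N .
\]
When $|S_1^t|$ first exceeds $22k\mu$, it is at most $22k\mu+\mu$. To exceed $22(k+1)\mu$ later, it must move by more than $21\mu$. By independence of the increments and induction, $\Pr(\max_t|S_1^t|>22k\mu)\le N^{-k}$ for all integers $k\ge0$. For $\theta=\ln N/(44\mu)$ we get
\[
M(\pm\theta)\le\sum_{k\ge0}N^{(k+1)/2}N^{-k}=\frac{\sqrt N}{1-N^{-1/2}}\le N^{5/2}.
\]
So $\Lambda(\theta)\le5\ln N$, and $B\le7\ln N/\theta=308\mu$.
\end{proof}

To compare with \cite{BGM}, let $V=\sum_{t=1}^T\Var(r_1^t-r_2^t)$. Appendix~\ref{app:uni} derives the following.
\begin{corollary}\label{cor:uni}
Every algorithm satisfies $\E[\max_{t\le T}\env^t]=O(\sqrt{V\ln N}+\ln N)$. If the algorithm is memory-free and $V\ge\ln N$, then both $\E[\env^T]$ and $\E[\max_{t\le T}\env^t]$ are $\Theta(\sqrt{V\ln N})$. All constants are absolute.
\end{corollary}
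Some correction for small $V$ is necessary, so the bound $2\sqrt{V\ln N}$ of \cite[Theorem~1]{BGM} does not hold for all instances. In Example~\ref{ex:run} we have $V=T/(4N)$. For $T=1$ the expected envy is $1/4$, while $2\sqrt{V\ln N}\to0$ as $N\to\infty$.

\section{Nudged Arrival}\label{sec:nudge}
Subsection~\ref{sub:prot} describes the protocol and the hypotheses. Subsection~\ref{sub:env} proves the main theorem, and Subsection~\ref{sub:low} shows that it is tight. Subsection~\ref{sub:lim} examines what happens without our hypotheses.

\subsection{Nudged Arrival Protocol}\label{sub:prot}
Before round $t$, the system ranks the agents by decreasing $R_i^{t-1}$, breaking ties by a fixed rule. This ranking is the \emph{ideal order}. When discussing a single round we name agents by rank, so agent $1$ is the richest. Let $\Top_k=\{1,\dots,k\}$, and let $\First_q$ be the set of agents in the first $q$ sessions. For $i<j$, define the \emph{bias}
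\[
\delta_{ij}=2\Pr\nolimits_t(i\text{ arrives before }j)-1 .
\]
Let $\Inv_k$ count the pairs $i\le k<j$ in which $j$ arrives before $i$. The conditions below are required in every round and after every history. The first is the nudged arrival property of \cite{BGM}, with parameter $\delta\in(0,1]$.

\begin{property}[Pairwise nudge]\label{p:pair}
$\delta_{ij}\ge\delta$ for all $i<j$.
\end{property}
\begin{property}[Monotonicity]\label{p:mono}
For every $k$, $\Pr_t(\eta_t(q)\in\Top_k)$ is non-increasing in $q$.
\end{property}
Property~\ref{p:mono} has no parameter and demands no influence over the agents, since uniform arrival satisfies it. Our analysis uses the two properties only through the surplus of rich agents in early sessions,
\[
F(k,q)=\E_t\big[|\Top_k\cap\First_q|\big]-\frac{kq}N .
\]
\begin{definition}[Effective nudge]
Let $m_q=\min\{q,N-q\}$ and $\gamma\in(0,1]$. An arrival function is \emph{$\gamma$-effective} if $F(k,q)\ge\gamma\,m_q\,k(N-k)/N^2$ for all $1\le k,q<N$.
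\end{definition}
\begin{proposition}\label{prop:eff}
\leavevmode
\begin{enumerate}
\item Suppose Property~\ref{p:mono} holds and, for every $k$, the average of $\delta_{ij}$ over $i\le k<j$ is at least $\gamma$. Then the arrival function is $\gamma$-effective. In particular, Properties~\ref{p:pair} and~\ref{p:mono} make it $\delta$-effective.
\item If Property~\ref{p:pair} holds with $\delta>1-2/N$, the arrival function is $\gamma$-effective for $\gamma=1-N(1-\delta)/2$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:nudge}. The idea of the first part is that the pairwise biases determine $\sum_qF(k,q)$, and monotonicity makes $F(k,\cdot)$ concave, which spreads this sum over all $q$.

Nudging helps only if arriving late is an advantage. Let $\xi_q^t=r_{(q+1)}^t-r_{(q)}^t$.
\begin{assumption}\label{as:adv}
There is $\alpha\in(0,1]$ such that $\E_t[\xi_q^t]\ge\alpha\,\E_t[|\xi_q^t|]$ almost surely, for all $t$ and $q<N$.
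\end{assumption}
In \cite{BGM}, the expected reward is assumed to be non-decreasing in the session, and
\[
\td=\min\E\big[r_{(w)}^t-r_{(q)}^t\ \big|\ r_{(w)}^t\ne r_{(q)}^t\big]>0,
\]
where the minimum is over all $t$ and $q<w$ for which the conditioning event has positive probability. We then say that the algorithm \emph{has advantage $\td$}. This implies $\E[\xi_q^t]\ge\td\Pr(\xi_q^t\ne0)\ge\td\,\E[|\xi_q^t|]$. Hence a memory-free algorithm with advantage $\td$ satisfies Assumption~\ref{as:adv} with $\alpha=\td$. In Example~\ref{ex:run}, $\td=1/2$.

\subsection{Envy Analysis}\label{sub:env}
We can now state the main theorem.
\begin{theorem}\label{thm:main}
Suppose the arrival function is $\gamma$-effective and the algorithm satisfies Assumption~\ref{as:adv}.
\begin{enumerate}
\item If the algorithm is memory-free, then for every $T$ and $x\ge0$,
\[
\E[\env^T]\le\frac{2\ln(3N^2)}{\gamma\alpha},\qquad
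\Pr(\env^T\ge x)\le3N^2e^{-\gamma\alpha x/2}.
\]
\item If $\E_t[r_{(N)}^t-r_{(1)}^t]\ge g>0$ almost surely for all $t$, then $\E[\env^T]\le\frac2{\gamma\alpha}\ln\frac{3N^3}{2g}$.
\item With no further condition, $\E[\max_{t\le T}\env^t]\le\frac2{\gamma\alpha}\big(1+\ln(N^2(T+1))\big)$.
\end{enumerate}
\end{theorem}
Inequality~\eqref{eq:new} is the first part with $\gamma=\delta$ and $\alpha=\td$. The factor $N-1$ in \eqref{eq:old} comes from adding up separate bounds on the gaps between consecutive ranks. We instead control all pairs of agents with one potential.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\gamma\alpha/2\le1/2$ and
\[
\Phi^t=\sum_{i,j\in[N]}e^{\lambda(R_i^t-R_j^t)} .
\]
Then $\Phi^0=N^2$ and $e^{\lambda\env^t}\le\Phi^t$. The proof has four steps. Step~1 splits the expected change of $\Phi$ into one term for each cut between sessions. Step~2 bounds each term using effectiveness. Step~3 expresses that bound through $\Phi$ itself, and Step~4 iterates the resulting drift inequality.

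Fix a round $t$ and name the agents by rank. Put $u_i=e^{\lambda R_i^{t-1}}$ and $v_i=1/u_i$. Then $u$ is non-increasing, $v$ is non-decreasing, and $\Phi^{t-1}=\sum_{i,j}u_iv_j$.

\medskip\noindent\textbf{Step 1: Splitting into Cuts.}
Let $I_{i,q}$ be the indicator of $i\in\First_q$, and let $g_q=\E_t[\xi_q^t]\ge0$. Since $r_i^t=r_{(N)}^t-\sum_{q<N}\xi_q^tI_{i,q}$,
\[
r_i^t-r_j^t=\sum_{q<N}\xi_q^t\,(I_{j,q}-I_{i,q}).
\]
For $|x|\le1$, convexity on each of $[-1,0]$ and $[0,1]$ gives
\[
e^{\lambda x}\le1+x\sinh\lambda+|x|(\cosh\lambda-1)\le1+\sinh\lambda\,\Big(x+\frac{\gamma\alpha}4|x|\Big),
\]
where we used $(\cosh\lambda-1)/\sinh\lambda=\tanh(\lambda/2)\le\gamma\alpha/4$. Apply this with $x=r_i^t-r_j^t$ and bound $|x|$ by the triangle inequality. The session rewards and the order are conditionally independent, and $\alpha\E_t[|\xi_q^t|]\le g_q$. Therefore
\begin{equation}\label{eq:split}
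\E_t[\Phi^t]\le\Phi^{t-1}+\sinh\lambda\sum_{q<N}g_q\Psi_q,
\qquad
\Psi_q=\sum_{i,j}u_iv_j\,\E_t\Big[I_{j,q}-I_{i,q}+\frac\gamma4|I_{i,q}-I_{j,q}|\Big].
\end{equation}

\medskip\noindent\textbf{Step 2: A Single Cut.}
Fix $q$ and let $\kappa_i=\E_t[I_{i,q}]-q/N$. Then $\sum_{i\le k}\kappa_i=F(k,q)$ and $\sum_i\kappa_i=0$. Summation by parts and effectiveness give
\begin{align}
\sum_iu_i\kappa_i&=\sum_{k<N}(u_k-u_{k+1})F(k,q)\ge\frac{\gamma m_q}{N^2}\sum_{i,l}(u_i-u_l)_+,\label{eq:u}\\
-\sum_jv_j\kappa_j&=\sum_{k<N}(v_{k+1}-v_k)F(k,q)\ge\frac{\gamma m_q}{N^2}\sum_{j,l}(v_j-v_l)_+,\label{eq:v}
\end{align}
because exactly $k(N-k)$ pairs of ranks are separated by the gap between $k$ and $k+1$.

If $q\le N/2$, set $s=1$ and use $|I_{i,q}-I_{j,q}|\le I_{i,q}+I_{j,q}$. Otherwise, set $s=-1$ and use $|I_{i,q}-I_{j,q}|\le2-I_{i,q}-I_{j,q}$. In both cases,
$\E_t[|I_{i,q}-I_{j,q}|]\le2m_q/N+s(\kappa_i+\kappa_j)$. Hence
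\[
\Psi_q\le-\Big(1-\frac{s\gamma}4\Big)\sum_jv_j\sum_iu_i\kappa_i+\Big(1+\frac{s\gamma}4\Big)\sum_iu_i\sum_jv_j\kappa_j+\frac{\gamma m_q}{2N}\Phi^{t-1}.
\]
Both factors $1\pm s\gamma/4$ are at least $3/4$, so \eqref{eq:u} and \eqref{eq:v} yield
\begin{equation}\label{eq:cut}
\Psi_q\le-\frac{3\gamma m_q}{4N^2}\sum_{i,j,l}\Big[v_j(u_i-u_l)_++u_i(v_j-v_l)_+\Big]+\frac{\gamma m_q}{2N}\Phi^{t-1}.
\end{equation}

\medskip\noindent\textbf{Step 3: A Three-Agent Inequality.}
Each bracket in \eqref{eq:cut} is at least $u_iv_j-1$. To see this, put $a=u_iv_l$ and $b=u_lv_j$. The claim becomes
\[
b(a-1)_++a(b-1)_+\ge ab-1 .
\]
If $a\le1$, the second term alone is at least $ab-a\ge ab-1$. The case $b\le1$ is symmetric. If $a,b>1$, the left side exceeds the right by $(a-1)(b-1)$. The triple sum is thus at least $N(\Phi^{t-1}-N^2)$, and
\[
\Psi_q\le-\frac{\gamma m_q}{4N}\big(\Phi^{t-1}-3N^2\big).
\]
Substituting into \eqref{eq:split},
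\begin{equation}\label{eq:drift}
\E_t[\Phi^t]\le(1-cb_t)\,\Phi^{t-1}+3cb_tN^2,
\qquad c=\frac{\gamma\sinh\lambda}4,\quad b_t=\sum_{q<N}\frac{g_qm_q}N .
\end{equation}
Here $0<c<1/7$. Also $0\le b_t\le1/2$, since $\sum_qg_q=\E_t[r_{(N)}^t-r_{(1)}^t]\le1$.

\medskip\noindent\textbf{Step 4: Iteration.}
If the algorithm is memory-free, $b_t$ is deterministic. Induction on \eqref{eq:drift} then gives $\E[\Phi^t]\le3N^2$ for all $t$. The first part follows from the inequalities of Jensen and Markov.

In the second part, $g/N\le b_t\le1/2$, so $\E[\Phi^t]\le(1-cg/N)\E[\Phi^{t-1}]+3cN^2/2$. By induction $\E[\Phi^t]\le3N^3/(2g)$, and Jensen's inequality applies again.

In general, \eqref{eq:drift} gives $\E_t[\Phi^t]\le\Phi^{t-1}+N^2$. So $\Phi^t+(T-t)N^2$ is a non-negative supermartingale for $t\le T$, and its maximal inequality gives $\Pr(\max_{t\le T}\env^t\ge x)\le N^2(T+1)e^{-\lambda x}$. The third part follows from \eqref{eq:tail}.
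\end{proof}

\subsection{Lower Bounds}\label{sub:low}
We give two constructions, both analyzed in Appendix~\ref{app:nudge}. The first covers weak nudges. In \emph{mixture arrival}, each round independently uses the ideal order with probability $\delta$ and a uniform order otherwise. It satisfies Properties~\ref{p:pair} and~\ref{p:mono}. The uniform rounds leave some agent far behind, and the ideal rounds are too rare to compensate her in time.
\begin{theorem}\label{thm:weak}
For all $N\ge2$, $\delta\le1/2$ and $\td\in(0,1]$, there are two stationary arms and a memory-free algorithm with advantage $\td$ such that, under mixture arrival and for all large enough $T$,
\[
\E[\env^T]\ge\frac{\ln N}{10368\,\delta\td}.
\]
\end{theorem}
The second construction covers strong nudges. The algorithm repeatedly halves the number of exploring sessions. Each halving lets the richer half of the current leaders gain order $1/\td$ in expectation.
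\begin{theorem}\label{thm:strong}
Suppose the arrival function guarantees $\E_t[\Inv_k]\le D$ for all $t$ and $k$. For every $\td\in(0,1/8]$, there are two stationary arms and a memory-free algorithm with advantage $\td$ such that, for all large enough $T$,
\[
\E[\env^T]\ge\frac1{2000\,\td}\Big\lfloor\log_2\frac N{1+16D/\td}\Big\rfloor .
\]
\end{theorem}
Always using the ideal order satisfies both properties for every $\delta$, and has $D=0$. Using Theorem~\ref{thm:weak} for $\delta\le1/2$ and Theorem~\ref{thm:strong} for $\delta>1/2$, we obtain the tight rate.
\begin{corollary}\label{cor:tight}
Suppose $\delta\le1/2$ or $\td\le1/8$. The supremum of $\E[\env^T]$ over horizons, instances, memory-free algorithms with advantage $\td$, and arrival functions with Properties~\ref{p:pair} and~\ref{p:mono} is $\Theta\big(\ln N/(\delta\td)\big)$, with absolute constants.
\end{corollary}
In the standard ranking models, distant ranks have a much larger bias than adjacent ones. Proposition~\ref{prop:eff} needs only an average bias, so these models admit a better bound. Appendix~\ref{app:models} gives the definitions and the proof.
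\begin{corollary}\label{cor:models}
Suppose arrivals follow a Mallows, Plackett--Luce or Thurstone--Mosteller model with Property~\ref{p:pair}. Then Property~\ref{p:mono} holds, and every memory-free algorithm with advantage $\td$ satisfies
\[
\E[\env^T]\le\frac{12\ln(3N^2)}{\td}\Big(1+\frac2{\delta N}\Big).
\]
If $\td\le1/8$ and $N$ is large enough in terms of $\delta$ and $\td$, the worst-case envy of such algorithms in each model is $\Theta(\ln N/\td)$, with absolute constants.
\end{corollary}

\subsection{Limits of Nudging}\label{sub:lim}
We now explain why we added two hypotheses to those of \cite{BGM}. The proof of \eqref{eq:old} infers from Property~\ref{p:pair} that a richer agent expects a smaller reward. This can fail for $N\ge3$, because the richest agent may be likely to precede each rival and still rarely arrive first. The next theorem determines exactly when Property~\ref{p:pair} suffices.

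\begin{theorem}\label{thm:thr}
Assume Property~\ref{p:pair} only.
\begin{enumerate}
\item If $\delta>1-2/N$, every memory-free algorithm with advantage $\td$ satisfies
$\E[\env^T]\le\frac{2\ln(3N^2)}{(1-N(1-\delta)/2)\td}$.
\item If $\delta\le1-2/N$, there is an arrival function under which Example~\ref{ex:run} has unbounded envy. For fixed $N$ and $\delta$, $\E[\env^T]$ is $\Theta(\sqrt T)$ if $\delta=1-2/N$, and $\Theta(T)$ if $\delta<1-2/N$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:thr}]
The first part combines Proposition~\ref{prop:eff} and Theorem~\ref{thm:main}. For the second, let $\pi=\min\{(1-\delta)/2,\,1/(N-1)\}$. Choose each rank $j\ge2$ with probability $\pi$, and rank $1$ with the remaining probability $\pi_1=1-(N-1)\pi$. The chosen agent arrives first, and the others follow in the ideal order. A pair $i<j$ is inverted only if $j$ is chosen, so Property~\ref{p:pair} holds.

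In each round, the currently richest agent expects $3/4-\pi_1/4$, while the average reward has mean $3/4-1/(4N)$. Summing over rounds,
\[
\E[\env^T]\ge\E\Big[\max_iR_i^T-\frac1N\sum_iR_i^T\Big]\ge\frac{N-1}4\Big(\pi-\frac1N\Big)T .
\]
If $\delta<1-2/N$, then $\pi>1/N$ and the growth is linear. If $\delta=1-2/N$, the first agent is uniform and independent of the past. Only her identity matters in Example~\ref{ex:run}, so Corollary~\ref{cor:uni} applies with $V=T/(4N)$.
\end{proof}
For instance, $N=3$ and $\delta=1/5$ give $\E[\env^T]\ge T/30$, contradicting \eqref{eq:old}. Memory causes a separate problem, even with two agents.
\begin{example}\label{ex:mem}
Let $N=2$ and let the order always be ideal. Arm $a_1$ is $\mathrm{Bernoulli}(1/4)$ and $a_2$ always pays $1/2$. In each round the algorithm pulls $a_1$ and then $a_2$, until $a_1$ has paid $1$ in $L=\lfloor\frac12\log_4T\rfloor$ consecutive rounds. Afterwards it pulls only $a_2$. It has advantage $1/4$ and satisfies Assumption~\ref{as:adv} with $\alpha=1/2$.

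Each of $\lfloor T/L\rfloor$ disjoint blocks forms such a run with probability at least $T^{-1/2}$, so a run occurs with probability $1-o(1)$. During the run the leader gains $L/2$, and then the envy is frozen. Thus $\E[\env^T]=\Omega(\ln T)$, matching the dependence on $T$ in the third part of Theorem~\ref{thm:main}.
\end{example}

\section{Discussion and Future Work}
A monotone nudge keeps envy logarithmic in the population size, and even perfect compliance cannot do better in the worst case. In the standard ranking models, a nudge of strength $1/N$ between adjacent ranks already achieves this rate. A pairwise guarantee alone, however, gives no protection in a large population unless compliance is nearly perfect.

Two technical questions remain. First, we have not determined the tight rate when $\delta>1/2$ and $\td>1/8$ both hold. The rate must change somewhere in this region, since for $\delta=\td=1$ a richer agent never receives more than a poorer one and the envy never exceeds $1$. Second, the algorithm of Theorem~\ref{thm:strong} varies with time and lets many agents explore. For an algorithm that explores only in a bounded number of initial sessions, the envy in the three ranking models may be independent of $N$. The proof of Theorem~\ref{thm:weak} rules this out for general monotone nudges.

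On the modeling side, the drift argument uses rewards only through the differences $\xi_q^t$ and their conditional independence from the arrival order. It therefore does not need rewards to be constant within a round. It does need every agent to arrive once per round, and irregular participation would be a natural next step.

\appendix
\section{Omitted Proofs from Section~\ref{sec:uni}}\label{app:uni}
\begin{proof}[Proof of Corollary~\ref{cor:uni}]
By Theorems~\ref{thm:uniup} and~\ref{thm:unilow}, it suffices to estimate $\E[B]$. Let $y_t=N^{-2}\sum_{q,w}(r_{(q)}^t-r_{(w)}^t)^2\in[0,1]$ and $Y=\sum_ty_t$. Then $\E[Y]=\frac{N-1}NV\in[V/2,V]$.

By symmetry in $q$ and $w$, the exponential in $\Lambda$ can be replaced by $\cosh$. We have $1+x^2/2\le\cosh x\le1+x^2$ for $|x|\le1$, and $\ln(1+x)\ge2x/3$ on $[0,1/2]$. Hence $\theta^2Y/3\le\Lambda(\theta)\le\theta^2Y$ for $0<\theta\le1$. Since $\Lambda$ is convex and $\Lambda(0)=0$, also $\Lambda(\theta)\ge\theta Y/3$ for $\theta\ge1$. It follows that
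\[
\min\big\{Y/3,\sqrt{Y\ln N}\big\}\le B\le3\max\big\{\sqrt{Y\ln N},\ln N\big\},
\]
where the upper bound uses $\theta=\min\{1,\sqrt{\ln N/Y}\}$. Jensen's inequality gives the first claim.

If the algorithm is memory-free, the $y_t$ are independent, so $\Var(Y)\le\E[Y]$. If also $V\ge\ln N$, then $\E[Y]>1/3$ and $\E[Y^2]\le4\E[Y]^2$. By the Paley--Zygmund inequality, $Y\ge\E[Y]/2\ge V/4$ with probability at least $1/16$. On this event, $B\ge\sqrt{V\ln N}/12$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:nudge}}\label{app:nudge}
\begin{proof}[Proof of Proposition~\ref{prop:eff}]
Let $G(s,q)=\min\{s,q\}-sq/N$. It equals $s(N-q)/N$ for $s\le q$ and $q(N-s)/N$ for $s\ge q$. Therefore
\begin{equation}\label{eq:G}
G(s,q)\ge\frac{m_q\,s(N-s)}{N^2},\qquad\sum_{q=1}^NG(s,q)=\frac{s(N-s)}2 .
\end{equation}

\emph{First part.} Fix $k$. The number of $q\in[N]$ with $i\in\First_q$ is one plus the number of agents who arrive after $i$. Summing over $i\le k$ gives
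\[
\sum_{q=1}^NF(k,q)=k+\binom k2+\sum_{i\le k<j}\frac{1+\delta_{ij}}2-\frac{k(N+1)}2
=\frac12\sum_{i\le k<j}\delta_{ij}\ge\frac{\gamma k(N-k)}2 .
\]
The increment $F(k,q)-F(k,q-1)$ equals $\Pr_t(\eta_t(q)\in\Top_k)-k/N$. So by Property~\ref{p:mono}, the numbers $c_s=2F(k,s)-F(k,s-1)-F(k,s+1)$ are non-negative. Moreover, $F(k,q)=\sum_{s=1}^{N-1}c_sG(s,q)$, because both sides vanish at $q\in\{0,N\}$ and have the same second differences. By \eqref{eq:G},
\[
F(k,q)\ge\frac{m_q}{N^2}\sum_sc_s\,s(N-s)=\frac{2m_q}{N^2}\sum_{w=1}^NF(k,w)\ge\frac{\gamma\,m_q\,k(N-k)}{N^2}.
\]

\emph{Second part.} Let $X=|\Top_k\cap\First_q|$ and $x=\min\{k,q\}-X$, a non-negative integer. The $q-X$ agents of $\First_q\setminus\Top_k$ precede the $k-X$ agents of $\Top_k\setminus\First_q$. Hence
\begin{equation}\label{eq:inv}
\Inv_k\ge(k-X)(q-X)=x(x+|k-q|)\ge x(1+|k-q|).
\end{equation}
Property~\ref{p:pair} gives $\E_t[\Inv_k]\le\frac{1-\delta}2k(N-k)$. Also $k(N-k)\le(1+|k-q|)\,NG(k,q)$. Indeed, for $k\le q$ this reads $N-k\le(1+q-k)(N-q)$, and for $k\ge q$ it reads $k\le(1+k-q)q$; both hold for $1\le q<N$. So $\E_t[x]\le\frac{N(1-\delta)}2G(k,q)$, and $F(k,q)=G(k,q)-\E_t[x]\ge\gamma G(k,q)$. Now apply \eqref{eq:G}.
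\end{proof}

The proof of Theorem~\ref{thm:weak} uses an elementary estimate for Poisson maxima.
\begin{claim}\label{cl:poi}
Let $P_1,\dots,P_N$ be independent Poisson variables with mean $\nu>0$. If $k>\nu$ is an integer and $(k-\nu)^2\le\nu\ln N$, then $\E[\max_iP_i]-\nu\ge(k-\nu)/9$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:poi}]
A Poisson variable with integer mean $k$ is at least $k$ with probability at least $1/2$~\cite{Choi}. The likelihood ratio of $\mathrm{Poisson}(k)$ to $\mathrm{Poisson}(\nu)$ has second moment $e^{(k-\nu)^2/\nu}\le N$ under the latter. By Cauchy--Schwarz, $\Pr(P_1\ge k)\ge1/(4N)$. Thus $P'=\max_{i\ge2}P_i$ is at least $k$ with probability at least $1-e^{-1/8}>1/9$. Finally, by Jensen's inequality,
$\E[\max_iP_i]-\nu=\E[(P'-P_1)_+]\ge\E[(P'-\nu)_+]\ge(k-\nu)/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
First let $\td\le1/2$. Arm $a_1$ is $\mathrm{Bernoulli}(1/2-\td)$ and $a_2$ always pays $1/2$. The algorithm pulls $a_1$ in the first session and $a_2$ in all others, so it has advantage $\td$. In this proof agents keep fixed names. Define the deficit $x_i^t=t-2R_i^t$ and its average $\bar x^t$. Then $2\env^t\ge x_i^t-\bar x^t$ for every $i$. In each round only the first agent's deficit changes, by an independent sign with mean $d=2\td$.

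Consider the last $W\le T$ rounds. Let $P_i^+$ and $P_i^-$ count the uniform rounds among them in which $i$ is first and the sign is $+1$ and $-1$, respectively. Let $i^*$ maximize $P_i^+$, with ties broken uniformly. The agent $i^*$ is uniform and independent of $\mathcal F_{T-W}$, so $\E[x_{i^*}^{T-W}-\bar x^{T-W}]=0$. The choice of $i^*$ does not depend on the signs of the ideal rounds. So, given $i^*$ and the past, an ideal round changes her deficit by $0$ or $d$ in expectation. The average deficit grows by $d/N$ per round in expectation. Therefore, for all $T\ge W$,
\[
2\E[\env^T]\ge f(W):=\E[P_{i^*}^+-P_{i^*}^-]-Wd/N .
\]

To find a good $W$, average $f$ over $W\sim\mathrm{Poisson}(Ns)$. The $2N$ counts become independent Poisson variables. Each $P_i^+$ has mean $\nu=s(1-\delta)(1+d)/2$, and each $P_i^-$ has mean $\nu-s(1-\delta)d$. With $\rho=4\delta d$, and since $s\le4\nu$,
\[
\E[f(W)]=\E[\max_iP_i^+]-\nu-\delta ds\ge\E[\max_iP_i^+]-\nu-\rho\nu .
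\]
Let $z=(1+18\rho)\ln N/(18\rho)^2$. If $z\ge1$, take $k=\lfloor z\rfloor\ge z/2$ and choose $s$ so that $\nu=k/(1+18\rho)$. Then $(k-\nu)^2/\nu=(18\rho)^2\nu\le\ln N$. By Claim~\ref{cl:poi}, some $W$ has
\[
f(W)\ge2\rho\nu-\rho\nu\ge\frac{\ln N}{648\rho}.
\]
If $z<1$, then $\ln N/(648\rho)<1/36$. With probability at least $1/4$, the last round is uniform and has sign $+1$. Given this event, the first agent's deficit exceeds the average by $1-1/N\ge1/2$ in expectation, so $2\E[\env^T]\ge1/8$. In both cases $\E[\env^T]\ge\ln N/(1296\rho)$, which is the stated bound.

For $\td>1/2$, take the instance for $\td=1/2$, whose rewards are $0$ and $1/2$, and multiply the rewards by $2\td$. The advantage becomes $\td$ and the envy only increases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Use the same arms, with $d=2\td\le1/4$. Set
\[
Q=1+\lfloor16D/\td\rfloor,\qquad J=\lfloor\log_2(N/Q)\rfloor,\qquad L=\max\{1,\lfloor1/(100d^2)\rfloor\}.
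\]
We may assume $J\ge1$, as the bound is otherwise trivial. The algorithm runs $J$ phases of $L$ rounds. In phase $j$ it pulls $a_1$ in the first $q_j=2^{J-j}Q$ sessions and $a_2$ in the others. After the last phase it pulls only $a_2$. It is memory-free and has advantage $\td$.

Let $y_i=2R_i^t-t$, and let $A_k$ be the average of the $k$ largest $y_i$. Consider a phase with $q=q_j$. In each round, the values of the agents in $\First_q$ move by a common sign $\zeta$ with mean $-d$. Let $e=|\First_q\setminus\Top_q|$. By \eqref{eq:inv}, $e\le\Inv_q$, so $\E[e]\le D$. For $k\ge q$, between $q-e$ and $q$ of the current top $k$ agents move. Hence the round changes $A_k$ by at least $(q\zeta-e)/k$.

Let $Z$ be the sum of the $L$ signs of the phase. Apply the last bound with $k=q$ and with $k=2q$, and use $A_q\ge A_{2q}$. This gives
\[
A_q^{\rm end}\ge A_{2q}^{\rm start}+\max\{Z,Z/2\}-\frac1q\sum e,
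\]
where the sum is over the rounds of the phase. We claim that
\[
\E[\max\{Z,Z/2\}]=\tfrac14\E[|Z|]-\tfrac34dL\ge\frac1{250d}.
\]
If $d>1/10$, then $L=1$ and the left side is at least $1/16$, which suffices. Otherwise $1/(200d^2)\le L\le1/(100d^2)$. For unbiased signs, $\E[Z^2]=L$ and $\E[Z^4]\le3L^2$, so $\E[|Z|]\ge\sqrt{L/3}$ by H\"older's inequality. The bias can only increase $\E[|Z|]$, since it reweights the law of $|Z|$ by a factor proportional to the increasing function $\cosh(|Z|\operatorname{artanh}d)$. The left side is therefore at least $\sqrt L\,\big(\frac1{4\sqrt3}-\frac3{40}\big)\ge1/(250d)$.

Since $L\le1/(16d^2)$, the expected error term is at most $LD/Q\le1/(512d)$. Each phase thus gains at least $1/(500d)$ in expectation. As $2q_j=q_{j-1}$, the gains add up, and $\E[A_Q]\ge J/(500d)$ after the last phase. The average $\bar y$ has non-positive expectation, and $2\env^T\ge A_Q-\bar y$. So $\E[\env^T]\ge J/(2000\td)$ for all $T\ge JL$.
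\end{proof}

\section{Models Captured by the Monotonicity Property}\label{app:models}
In the \emph{Mallows} model, an order with $n$ inversions relative to the ideal order has probability proportional to $e^{-\beta n}$. In the \emph{Plackett--Luce} model, agents are drawn without replacement, with probabilities proportional to weights $e^{\mu_i}$. In the \emph{Thurstone--Mosteller} model, agents arrive in decreasing order of independent normal scores with means $\mu_i$ and a common variance. Property~\ref{p:pair} forces $\beta>0$ in the first model and $\mu_1>\dots>\mu_N$ in the other two.

\begin{proof}[Proof of Corollary~\ref{cor:models}]
\emph{Monotonicity.} Suppose an order places $j$ in session $q$ and $i<j$ in session $q+1$. Exchanging the two agents does not decrease its probability. In the Mallows model, the exchange removes one inversion. In the Plackett--Luce model, it leaves the product of the numerators unchanged and decreases the denominator of draw $q+1$. In the Thurstone--Mosteller model, exchanging the two scores gives the larger score to the agent with the larger mean, which increases the joint density. Pairing orders by this exchange shows that $\Pr_t(\eta_t(q)\in\Top_k)\ge\Pr_t(\eta_t(q+1)\in\Top_k)$.

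\emph{Distant pairs.} Let $p_{ij}=(1-\delta_{ij})/2$ be the probability that $i<j$ are inverted, and let $\ell=j-i$. We show that in all three models,
\begin{equation}\label{eq:far}
p_{ij}\le\min\Big\{\frac13+\frac{e^{-\delta\ell}}6,\ \frac{\ell}{e^{\delta\ell}-1}\Big\}.
\end{equation}
In the last two models, $p_{ij}=H(\mu_i-\mu_j)$, where $H$ is a logistic or normal tail function. It is decreasing and log-concave, with $H(0)=1/2$. If $z$ is the smallest gap between adjacent $\mu_i$, then $2H(z)\le1-\delta$. Log-concavity gives $2p_{ij}\le2H(\ell z)\le(2H(z))^\ell\le e^{-\delta\ell}$, which implies \eqref{eq:far}.

In the first model, the pairwise formula of Mallows~\cite{Mal} reads $p_{ij}=h(\ell)-h(\ell+1)$, where $h(x)=x/(e^{\beta x}-1)$. For $\ell=1$ the bias is $\tanh(\beta/2)$, so $\beta\ge2\delta$. The second bound in \eqref{eq:far} follows from $p_{ij}\le h(\ell)$. For the first, put $z=\beta x$ and observe that
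\[
-h'(x)=\frac{z-1+e^{-z}}{4\sinh^2(z/2)}\le\frac{z-1+e^{-z}}{z^2}=\int_0^1(1-s)e^{-sz}\,ds\le\frac13+\frac{e^{-z}}6,
\]
using $e^{-sz}\le1-s+se^{-z}$. Then integrate over $x\in[\ell,\ell+1]$.

\emph{Envy bounds.} By \eqref{eq:far}, $\delta_{ij}\ge(1-e^{-\delta\ell})/3$. Over the pairs $i\le k<j$, the distance $\ell$ is distributed symmetrically around $N/2$, so at least half of them have $\ell\ge N/2$. By Proposition~\ref{prop:eff}, the model is $\gamma$-effective for $\gamma=(1-e^{-\delta N/2})/6$. Theorem~\ref{thm:main} and the inequality $1/(1-e^{-x})\le1+1/x$ give the upper bound.

At most $\ell$ of the pairs $i\le k<j$ are at distance $\ell$. By \eqref{eq:far}, $\E_t[\Inv_k]\le D:=\sum_{\ell\ge1}\ell^2/(e^{\delta\ell}-1)$, which is finite and depends only on $\delta$. For large $N$, Theorem~\ref{thm:strong} gives the matching lower bound.
\end{proof}

\end{document}
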